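# Cancellation-Free Contextual Bandits with Conditional Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained contextual bandits in which the budget must hold conditionally on one part of the context, the *regime*, and on average over the rest. Pandit, Ganguly and Ghosh (2026) obtained the same $\sqrt T$ cancellation-free rate at the two extremes: a budget averaged over all contexts, and a budget in each context. We show that the problem between them can be harder than both, and we find its minimax rate. The conditional context distributions are unknown. We assume only that the optimal Lagrange multiplier, as a function of the regime, lies in a known class of size $N$. With $K$ actions and regression error $U$, our algorithm has cancellation-free regret and violation of order
$$\inf_{\sigma>0}\Big\{\sum_{t=1}^T\min\Big(1,\frac{\sigma^2}{\Delta_t^2}\Big)+\frac{KU}{\sigma^2}\Big\}+\sqrt{T\log N}$$
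at a constant Slater margin, where $\Delta_t$ is the unknown Lagrangian gap between the two best actions. For every gap distribution, we prove a lower bound that matches this within a factor $O(\sqrt{\log KT})$. When the gap has a bounded density, the rate is $T^{2/3}$. This holds even with known costs and a known multiplier, on instances where both extremes admit $\sqrt T$.

## 1 Introduction

In a constrained contextual bandit, a learner sees a context, takes an action, and tries to keep its loss small and its expected cost below a budget $b$. A guarantee is *cancellation-free* if rounds under the budget earn no credit against rounds over it. Such a guarantee still leaves open which contexts may be averaged within a round.

**Controller selection.** In the quadrotor benchmark of Pandit et al. (2026), the context consists of a payload and a start state. An operator may want the overshoot budget to hold for every payload, on average over start states. A budget averaged over everything lets some payloads stay unsafe forever. A budget in every context forbids spending more on difficult starts and less on easy ones. Using either in place of the operator's requirement can cost $\Theta(T)$.

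**Two budgets with the same rate.** Pandit et al. treat both extremes with one rule. It raises the weight on the cost until the estimated expected cost meets the budget. They prove violation $O(\sqrt{KT\,\mathrm{Reg}_{\mathsf{Sq}}})$ and regret $1/\delta$ times larger in both cases, where $\delta$ is the Slater margin. The expectation is computable in the first case because the context distribution is known, and in the second because it is a point mass. Between the extremes it is a conditional expectation, and the same payload may never be seen twice. Does the common rate survive?

**Our approach.** It does not, and the obstacle is near-ties between actions. Choosing the wrong side of a near-tie barely changes the Lagrangian, but it can change the cost by a constant. Within a regime, all such errors may point the same way. The learner must therefore control how often it errs.

We do this by exploring with inverse *squared* gaps. We learn the multiplier by a noisy bisection that runs across rounds and uses one observed cost per round.

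**Contributions.**

- We give an algorithm for adversarial regimes that needs neither the context distributions nor the gaps (Theorem 10). If the gap is at most $s$ with probability $O(s^\alpha)$, its rate is $T^{2/(2+\alpha)}$ for $\alpha<2$ and $\sqrt T$ for $\alpha>2$ (Corollary 11).
- We prove matching lower bounds for every gap distribution, including the dependence on $K$ and on both class sizes (Theorem 13, Proposition 15). On our hard instances, the two extreme problems and the signed problem all admit $\sqrt T$ (Remark 14).

### 1.1 Related Work

SquareCB (Foster and Rakhlin, 2020) reduces contextual bandits to regression through inverse-gap weighting (Abe and Long, 1999). Slivkins et al. (2023), Sarkar and Sinha (2026) and Ben Yahmed (2026) add constraints and bound the signed violation. Pacchiano et al. (2024) and Hu et al. (2025) enforce the budget in each context, using a safe action and structured cost classes. The closest work is Pandit et al. (2026). To our knowledge, no earlier result is cancellation-free against a conditional benchmark with unknown conditional distributions.

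We borrow several tools. Models of the multiplier were used for heavily constrained learning by Narasimhan et al. (2020). Our weight update is a probabilistic bisection (Horstein, 1963; Nowak, 2011; Paes Leme et al., 2022). Inverse squared gaps appear in the INF family of bandit algorithms (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021).

Goldenshluger and Zeevi (2009) and Rigollet and Zeevi (2010) relate regret to the number of suboptimal pulls under a margin condition. At $\alpha=1$, their conversion turns $\sqrt T$ regret into $T^{3/4}$ pulls, which is too many for our purpose. For $\alpha<2$, our exponent is that of the $L_2$ comparison inequality for plug-in classifiers (Audibert and Tsybakov, 2007).

Our lower bound hides good actions in rare contexts, as in Foster and Rakhlin (2020). It hides conditional distributions behind covariates that never repeat, as in impossibility results for conditional inference (Barber et al., 2021).

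## 2 Problem Setup

**Protocol.** There are $K\ge2$ actions. In round $t=1,\dots,T$:

1. Nature reveals a regime $z_t\in\mathcal Z$, which may depend on the past, and then a context $x_t\sim\mathcal D_{z_t}$.
2. The learner draws $a_t\sim p_t(\cdot\mid x_t)$, where the policy $p_t$ depends on the past and on $z_t$.
3. The learner sees $\ell_t,c_t\in[0,1]$, whose conditional means are $f_r^*(x_t,a_t)$ and $f_c^*(x_t,a_t)$.

The distributions $\mathcal D_z$ are unknown. The context may contain the regime as a coordinate. We write $\mathbb E_t$ for the expectation given the past and $z_t$.

**Policies and values.** For $g\in\{r,c\}$, let
$$V_g^\pi(z)=\mathbb E_{x\sim\mathcal D_z}\mathbb E_{a\sim\pi(\cdot\mid x)}f_g^*(x,a),\qquad \mathrm{OPT}(z)=\min_\pi\{V_r^\pi(z):V_c^\pi(z)\le b\}.$$
We assume that a policy $\pi_z^*$ attains the minimum, and that all selections are measurable.

**Performance measures.** We bound
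$$\mathrm{Reg}^+(T)=\sum_t\big(V_r^{p_t}(z_t)-\mathrm{OPT}(z_t)\big)^+,\qquad \mathrm{Viol}(T)=\sum_t\big(V_c^{p_t}(z_t)-b\big)^+.$$
The signed regret $\mathrm{Reg}(T)$ omits the positive parts. A single regime gives the average budget, and point masses $\mathcal D_z$ give the per-context budget.

**Assumption 1 (Regression oracles).** The means lie in known classes $\mathcal F_r,\mathcal F_c$. Before each round, online oracles output $[0,1]$-valued estimates $\hat f_r^t,\hat f_c^t$. With probability at least $1-\zeta$, both satisfy $\sum_t(\hat f_g^t-f_g^*)^2(x_t,a_t)\le\mathrm{Reg}_{\mathsf{Sq}}$.

Finite classes admit $\mathrm{Reg}_{\mathsf{Sq}}=O(\log(|\mathcal F_r||\mathcal F_c|/\zeta))$ (Foster and Rakhlin, 2020).

**Assumption 2 (Slater).** In every regime, some policy has $V_c^\pi(z)\le b-\delta$, where $\delta\in(0,1]$.

Put $\Lambda=1/\delta$. By Lagrangian duality, each regime has an optimal multiplier $\lambda^*(z)\in[0,\Lambda]$, which we call its *price*. Almost surely, $\pi_z^*$ plays a minimizer of $f_r^*(x,\cdot)+\lambda^*(z)f_c^*(x,\cdot)$. If the price is positive, then $V_c^{\pi_z^*}(z)=b$.

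**Assumption 3 (Realizable price).** The function $\lambda^*$ belongs to a known class $\mathcal M$ of $N$ functions from $\mathcal Z$ to $[0,\Lambda]$.

For example, take two actions with costs $0$ and $1$. The price is the positive part of the conditional $(1-b)$-quantile of the benefit of the costly action. Assumption 3 then says that a quantile regression model is well specified, and it leaves the rest of $\mathcal D_z$ free. Proposition 15 shows that some restriction of this kind is necessary.

**Gaps.** Let $\Delta(z,x)\in[0,1]$ be the difference between the two smallest entries of
$$\frac{f_r^*(x,\cdot)+\lambda^*(z)f_c^*(x,\cdot)}{1+\Lambda}.$$
Write $\Delta_t=\Delta(z_t,x_t)$ and $\phi_\sigma(\Delta)=\min\{1,\sigma^2/\Delta^2\}$, with $\phi_\sigma(0)=1$.

An instance has *gap profile* $\nu$ if, in every regime, the law of $\Delta(z,x)$ stochastically dominates $\nu$. Define
$$\psi_\nu(\sigma)=\int\phi_\sigma\,d\nu,\qquad \mathcal R_\nu(T,B)=\inf_{\sigma>0}\Big\{T\psi_\nu(\sigma)+\frac B{\sigma^2}\Big\}.$$

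**Lemma 4 (Oracle error under the played distribution).** Let
$$\epsilon_{t,a}=\frac{|\hat f_r^t-f_r^*|(x_t,a)+\Lambda|\hat f_c^t-f_c^*|(x_t,a)}{1+\Lambda},\qquad e_t^2=\sum_ap_t(a\mid x_t)\,\epsilon_{t,a}^2 .$$
With probability at least $1-3\zeta$, we have $\sum_te_t^2\le U:=2\,\mathrm{Reg}_{\mathsf{Sq}}+2\log(1/\zeta)$.

The proof is in Appendix A.

**Parameters.** We take $\zeta\le1/e$ and $\eta=\sqrt{\log(N/\zeta)/T}$. We assume $\eta\le1/2$, since otherwise our upper bounds hold for any learner.

## 3 The Algorithm

Each round uses a cost weight $\mu_t$ and an exploration width $\sigma_t$. Both are fixed before $x_t$ is drawn.

### 3.1 The score-to-distribution map

Given $\mu\in[0,\Lambda]$, $\sigma>0$ and a context, which we suppress, define scores and distances
$$\hat y_a=\frac{\hat f_r^t(a)+\mu\hat f_c^t(a)}{1+\Lambda},\qquad \hat d(a,a')=\frac{|\hat f_r^t(a)-\hat f_r^t(a')|+\Lambda|\hat f_c^t(a)-\hat f_c^t(a')|}{1+\Lambda}.$$
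Let $y$ and $d$ be the same quantities for the true means.

The *leader* $\hat a$ minimizes $\hat y$, and $\hat\Delta_a=\hat y_a-\hat y_{\hat a}$. The *rival* $\check a$ maximizes $\hat d(\cdot,\hat a)$ over the actions with $\hat\Delta_a\le2\sigma$. It may equal the leader. Every action first receives mass
$$q_a=\frac{\sigma^2}{2K(\sigma+\hat\Delta_a)^2}.\tag{1}$$
The remaining mass is split equally between the leader and the rival, so each share lies in $[1/4,1/2]$. Call the resulting distribution $p$. Its *spread* is
$$\kappa=\sum_ap_a\hat d(a,\hat a)\in[0,1].$$
Because of the rival, the spread detects any disagreement among the plausible actions. This lets us tune $\sigma$ without knowing the gaps.

### 3.2 The median weight

The learner keeps a probability vector $W_t$ on $\mathcal M$.

**Definition 5 (Median weight and signs).** Let $\mu_t$ be the smallest $\mu$ with $W_t\{m:m(z_t)\le\mu\}\ge1/2$. Let $W_<,W_=,W_>$ be the masses of the functions whose value at $z_t$ is below, equal to, and above $\mu_t$. On these three sets, respectively, define
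$$s_t(m)=-1,\qquad s_t(m)=\frac{W_<-W_>}{W_=},\qquad s_t(m)=+1.$$

Here $W_=>0$ and $W_<,W_>\le1/2$. Hence $|s_t(m)|\le1$ and $\sum_mW_t(m)s_t(m)=0$, so the update below preserves total mass.

> **Algorithm: Median pricing with inverse squared gaps.**
> Start with $W_1$ uniform and $S_0=0$. For $t=1,\dots,T$:
> 1. Observe $z_t$. Compute $\mu_t$ and $s_t(\cdot)$, and set $\sigma_t^2=320KU/(1+S_{t-1})$.
> 2. Observe $x_t$. Form $p_t(\cdot\mid x_t)$ and its spread $\kappa_t$ from $(\mu_t,\sigma_t)$.
> 3. Play $a_t\sim p_t(\cdot\mid x_t)$ and pass the outcome to the oracles.
> 4. Set $S_t=S_{t-1}+\kappa_t$ and $W_{t+1}(m)=W_t(m)\big(1+\eta s_t(m)(c_t-b)\big)$.

The oracles are evaluated only at the current context. The remaining work is $O(K+N\log N)$ per round.

## 4 The Exploration Guarantee

Fix a round and drop its index. Call the round *accurate* if $e^2\le\sigma^2/(8K)$. Let $a^\circ$ minimize the true score $y$.

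**Lemma 6 (Inverse squared gaps).** In an accurate round,
$$\sum_ap_a(y_a-y_{a^\circ})^2\le10\sigma^2,\tag{2}$$
$$\sum_ap_a\,d(a,a^\circ)\le5\kappa+5\sqrt K\,e.\tag{3}$$
In every round and for every action $a'$,
$$\kappa\le5\sum_ap_a\,d(a,a')+3e.\tag{4}$$

The proof is in Appendix B. Inverse-gap weighting controls the first moment of the true gap. The second moment in (2) is what produces $\phi_\sigma$.

## 5 Master Inequality and the Two Bounds

For the analysis, draw $a_t^*\sim\pi_{z_t}^*(\cdot\mid x_t)$ independently of the learner's action. Write $s_t=s_t(\lambda^*)$ and $p_{t,a}=p_t(a\mid x_t)$. With $d$ and $y$ evaluated in round $t$, let
$$L_t=\sum_ap_{t,a}\,d(a,a_t^*),\qquad G_t=s_t\sum_ap_{t,a}\big(f_c^*(x_t,a)-f_c^*(x_t,a_t^*)\big).$$
The distance $L_t$ allows no cancellation. The quantity $G_t$ is signed, and the median weight controls it.

**Lemma 7 (Median weight).** With probability at least $1-\zeta$, we have $\sum_tG_t\le5\sqrt{T\log(N/\zeta)}$.

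**Lemma 8 (Alignment).** If $\Delta_t>0$ and $y_a-y_{a_t^*}\le\Delta_t/2$, then
$$d(a,a_t^*)\le3s_t\big(f_c^*(x_t,a)-f_c^*(x_t,a_t^*)\big).$$

Both proofs are in Appendix C. Lemma 8 says that every action that looks good at a wrong price moves the cost in the direction that exposes the error. For this reason we need no assumption on the gaps at $\mu_t$.

**Lemma 9 (Master inequality).** On the event of Lemma 4, for all $\sigma>0$,
$$\sum_tL_t\le6\sum_tG_t+320\sum_t\phi_\sigma(\Delta_t)+\frac{22400KU}{\sigma^2}+71\sqrt{KTU}.$$

*Proof.* Let
$$Y_a=d(a,a_t^*)-3s_t\big(f_c^*(x_t,a)-f_c^*(x_t,a_t^*)\big).$$
Then $L_t-3G_t=\sum_ap_{t,a}Y_a$, and $Y_a\le4$ always. We give two sharper bounds for an accurate round with $\Delta_t>0$.

First, by Lemma 8, $Y_a>0$ requires $y_a-y_{a^\circ}\ge y_a-y_{a_t^*}>\Delta_t/2$. By (2) and Markov's inequality, these actions have total probability at most $40\phi_{\sigma_t}(\Delta_t)$. Thus
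$$L_t-3G_t\le160\,\phi_{\sigma_t}(\Delta_t).\tag{5}$$

Second, Lemma 8 gives $Y_{a^\circ}\le0$. Since $\Lambda\ge1$, the costs of two actions differ by at most twice their distance. The triangle inequality then gives $Y_a\le Y_{a^\circ}+7d(a,a^\circ)$. By (3),
$$L_t-3G_t\le35\kappa_t+35\sqrt K\,e_t.\tag{6}$$

Write $L=\sum_tL_t$. Cauchy–Schwarz gives $\sum_te_t\le\sqrt{TU}$, so (4) gives $S_T\le5L+3\sqrt{TU}$. The inaccurate rounds therefore contribute at most
$$4\sum_t\frac{8Ke_t^2}{\sigma_t^2}\le\frac{1+S_T}{10}\le\frac L2+\frac{1+3\sqrt{TU}}{10}$$
to $\sum_t(L_t-3G_t)$. A round with $\Delta_t=0$ contributes at most $4=4\phi_\sigma(\Delta_t)$.

The widths are nonincreasing, so the rounds with $\sigma_t>\sigma$ form an initial segment $1,\dots,\tau$. If it is nonempty, then $S_\tau\le1+S_{\tau-1}\le320KU/\sigma^2$. For the rounds not yet counted, use (6) up to time $\tau$. After $\tau$, use (5) and $\phi_{\sigma_t}\le\phi_\sigma$. This yields
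$$L\le3\sum_tG_t+\frac L2+\frac{1+3\sqrt{TU}}{10}+160\sum_t\phi_\sigma(\Delta_t)+\frac{11200KU}{\sigma^2}+35\sqrt{KTU}.$$
Rearranging and using $U\ge1$ proves the lemma. ∎

**Theorem 10 (Cancellation-free regret and violation).** Let
$$H_T=\inf_{\sigma>0}\Big\{\sum_t\phi_\sigma(\Delta_t)+\frac{KU}{\sigma^2}\Big\}.$$
Under Assumptions 1–3, with probability at least $1-5\zeta$,
$$\mathrm{Viol}(T)+\delta\,\mathrm{Reg}^+(T)=O\Big(H_T+\sqrt{T\log(N/\zeta)}\Big),$$
with an absolute constant.

*Proof.* The policy $\pi_{z_t}^*$ is feasible and has loss $\mathrm{OPT}(z_t)$. Hence
$$\big(V_c^{p_t}(z_t)-b\big)^++\frac1\Lambda\big(V_r^{p_t}(z_t)-\mathrm{OPT}(z_t)\big)^+\le\frac{1+\Lambda}\Lambda\,\mathbb E_tL_t\le2\,\mathbb E_tL_t.$$
By Azuma–Hoeffding, $\sum_t\mathbb E_tL_t\le\sum_tL_t+\sqrt{T\log(1/\zeta)}$ with probability at least $1-\zeta$. Lemmas 7 and 9 now give the claim with an extra term $O(\sqrt{KTU})$.

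Since $\Delta_t\le1$, we have $\phi_\sigma(\Delta_t)\ge\min\{1,\sigma^2\}$, and so $H_T\ge\min\{T,2\sqrt{KTU}\}$. Either the extra term is $O(H_T)$, or $H_T\ge T$ and the claim is trivial. ∎

**Corollary 11 (Rates).** With gap profile $\nu$, Theorem 10 holds with $\mathcal R_\nu(T,KU)$ in place of $H_T$, with probability at least $1-6\zeta$. If $\nu([0,s])=(s/s_0)^\alpha$ on $[0,s_0]$ and $B\le T$, then
$$\mathcal R_\nu(T,B)\asymp\begin{cases}T^{2/(2+\alpha)}B^{\alpha/(2+\alpha)},&0<\alpha<2,\\ \sqrt{TB\log(eT/B)},&\alpha=2,\\ \sqrt{TB},&\alpha>2,\end{cases}$$
with constants depending on $\alpha$ and $s_0$.

*Proof.* Fix a $\sigma$ attaining $\mathcal R_\nu(T,KU)$ within a factor of two. Since $\phi_\sigma$ is nonincreasing, $\mathbb E_t\phi_\sigma(\Delta_t)\le\psi_\nu(\sigma)$. Azuma–Hoeffding gives the first claim.

For $\sigma\le s_0$, integration shows that $\psi_\nu(\sigma)$ has order $\sigma^\alpha$, $\sigma^2\log(es_0/\sigma)$ and $\sigma^2$ in the three cases. For larger $\sigma$ it equals $1$. Balancing $T\psi_\nu(\sigma)$ against $B/\sigma^2$ gives the rates. ∎

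**Remark 12 (Infinite price classes).** Let $\varepsilon=T^{-1/2}$. It suffices that some $m\in\mathcal M$ satisfies $\lambda^*-\varepsilon\le m\le\lambda^*$. A uniform $\varepsilon/2$-cover, shifted down by $\varepsilon/2$ and clipped to $[0,\Lambda]$, has this property.

To see that it suffices, take $s_t=s_t(m)$. Lemma 7 still holds because $\lambda^*(z)=0$ forces $m(z)=0$. For $a\ne a_t^*$, the proof of Lemma 8 shows $|\lambda^*(z_t)-\mu_t|\ge\Delta_t$, so the sign is correct whenever $\Delta_t>\varepsilon$. Treat the other rounds as ties. They have $\phi_\sigma(\Delta_t)=1$ when $\sigma\ge\varepsilon$, and the bound is trivial when $\sigma<\varepsilon$.

## 6 Lower Bounds

Throughout this section, $b=\delta=1/2$ and $\Lambda=2$. The bounds hold even for the signed regret. The first construction sorts contexts into regimes according to whether the cheap or the costly action is the better one.

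**Theorem 13 (Near-ties).** Let $\nu$ be any distribution on $[0,1/24]$, and let $K\ge2$ and $T,k\ge1$ be integers. There is a family of instances with gap profile $\nu$, i.i.d. regimes and $\log|\mathcal F_r|\le k\log(3KT)$, in which the cost function, the price and the marginal law of $x_t$ are known. For every learner, one of these instances has
$$\mathbb E[\mathrm{Reg}(T)+\mathrm{Viol}(T)]=\Omega\big(\mathcal R_\nu(T,Kk)\big),$$
with an absolute constant.

*Proof.* The function $\sigma^2\psi_\nu(\sigma)$ increases continuously from $0$ to $\infty$. Choose $\sigma$ so that $\psi=\psi_\nu(\sigma)$ satisfies $T\psi=Kk/\sigma^2$. Then $\mathcal R_\nu(T,Kk)\le2T\psi$. Also, $\psi\ge\min\{1,\sigma^2\}$ implies $\psi\ge T^{-1/2}$. Put $M=\lceil2/\psi\rceil$, so that $2\le M\psi\le3$.

***Step 1: losses and costs.*** A context is $x=(w,v)$ with $v\in\{0,1\}$. Action $1$ costs $v$, and every other action costs $1-v$. Costs are noiseless.

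With probability $1/2$, $w=\star$ and the context is *easy*. Otherwise it is *hard*, and $w=(i,u)$ is uniform on $[k]\times(0,1]$. Let $Q$ be the quantile function of $\nu$, and set $\Delta(i,u)=Q(u)$ and $\Delta(\star)=1/24$.

Cut each of the $k$ blocks $\{i\}\times(0,1]$ into $M$ equal intervals, called cells. In each block, a hidden parameter $\theta$ marks either nothing, or one cell together with one action $a\ne1$. Let $a^*(w)$ be that action on a marked cell, and $1$ elsewhere. Losses are Bernoulli with mean
$$f_r^*(x,a)=\frac{1-f_c^*(x,a)}2+\frac14+\begin{cases}0,&a=1,\\-3\Delta(w),&a=a^*(w)\ne1,\\+3\Delta(w),&\text{otherwise.}\end{cases}$$
These means lie in $[1/8,7/8]$. There are at most $(MK)^k\le(3KT)^k$ loss functions. At price $1/2$, the action $a^*(w)$ minimizes the Lagrangian, with normalized gap $\Delta(w)$.

***Step 2: regimes.*** Regimes are uniform on $[J]\times\{0,1\}$, for a large integer $J$. A hidden string $\omega\in\{0,1\}^J$ assigns the bit $\xi=\omega_h\oplus o$ to the regime $(h,o)$. In that regime, $w$ is drawn as above. The bit $v$ is then set so that $a^*(w)$ costs $\xi$ if $w$ is hard, and $1-\xi$ if $w$ is easy.

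The policy $a^*$ has cost exactly $1/2$ in every regime and minimizes the Lagrangian. It is therefore optimal, with $\lambda^*\equiv1/2$, and the gap profile is $\nu$. Every context has an action of cost zero, so Assumption 2 holds. Exactly half of the regimes have $\xi=1$. Marginally, then, $v$ is a fair bit independent of $w$, whatever $\theta$ and $\omega$ are.

***Step 3: mistakes do not cancel.*** Call an action a *mistake* if its cost differs from that of $a^*(w)$. Fix a regime and a policy. Let $P_{\rm h}$ be the probability that the context is hard and a mistake is made, and define $P_{\rm e}$ likewise for easy contexts.

All hard mistakes move the cost one way, and all easy mistakes move it the other way. Hence $|V_c-b|=|P_{\rm h}-P_{\rm e}|$. An easy mistake raises the Lagrangian by $1/8$, so
$$(V_r-\mathrm{OPT})+\tfrac12(V_c-b)\ge P_{\rm e}/8.$$
Adding $\frac12|V_c-b|$ to both sides gives
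$$(V_r-\mathrm{OPT})+(V_c-b)^+\ge\frac{P_{\rm e}}8+\frac{|P_{\rm h}-P_{\rm e}|}2\ge\frac{P_{\rm h}}8.\tag{7}$$
It remains to force $\Omega(T\psi)$ hard mistakes in expectation.

***Step 4: the regimes reveal nothing.*** Draw $\omega$ uniformly. Until an index $h$ repeats, $v_t$ is a fair bit independent of $\theta$, $z_t$, $w_t$ and the past. We can thus couple the interaction with a *reference experiment* in which every $v_t$ is a fresh fair bit. The two differ with probability at most $T^2/J$. Their expected mistake counts differ by at most $T^3/J$, which is negligible for large $J$. We work in the reference experiment from now on.

***Step 5: counting mistakes.*** Let $Q_j=Q(j/M)$ and $\varphi_j=\phi_\sigma(Q_j)$. The function $\phi_\sigma\circ Q$ is nonincreasing, takes values in $[0,1]$, and has integral $\psi$. Therefore
$$1\le M\psi-1\le\sum_{j=1}^M\varphi_j\le M\psi\le3.$$
Independently in each block, mark the pair $(j,a)$ with probability $\varphi_j/(6(K-1))$. A block is then unmarked with probability at least $1/2$. Each cell has $n=T/(2kM)$ expected visits, where
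$$n\le\frac K{4\sigma^2},\qquad kn\ge\frac{T\psi}6.$$

Fix a block and condition on the marks in the other blocks. Let $\mathbb P_0$ and $\mathbb P_{j,a}$ be the laws of the history when this block is unmarked and when it is marked by $(j,a)$. Define
$$X_j=\frac1T\sum_t\Pr(a_t\ne1\mid\text{past},\ w_t\in\text{cell }j)\in[0,1].$$
This is the same function of the history under all these laws. The expected number of mistakes in cell $j$ is $n\,\mathbb E_0X_j$ under $\mathbb P_0$, and $n(1-\mathbb E_{j,a}X_j)$ under $\mathbb P_{j,a}$.

The two laws differ only when $a$ is played in cell $j$. Each such play contributes at most $(6Q_j)^2/(7/64)\le330Q_j^2$ to the divergence. By the chain rule,
$$\frac1{K-1}\sum_{a\ne1}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{j,a})\le\frac{330Q_j^2\,n\,\mathbb E_0X_j}{K-1}\le\frac{165\,\mathbb E_0X_j}{\varphi_j}.$$

There are two cases.

- If $\mathbb E_0X_j>\varphi_j/1320$, the unmarked case contributes at least $n\varphi_j/2640$ expected mistakes in cell $j$.
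- Otherwise the average divergence is at most $1/8$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{j,a}X_j$ over $a$ is at most $1/1320+1/4<1/2$. The marks on cell $j$ then contribute at least $n\varphi_j/12$.

Summing over cells and blocks gives at least $kn/2640=\Omega(T\psi)$ expected hard mistakes. By (7), some fixed pair $(\theta,\omega)$ satisfies the claim. ∎

**Remark 14 (Both extremes are easy).** In these instances the contexts are i.i.d. with a known law, and each context has an action of cost zero. Both algorithms of Pandit et al. (2026) therefore apply. They attain $\tilde O(\sqrt{KTk})$ for the average budget and for the per-context budget.

The policy $a^*$ is also optimal for the average budget. So their first algorithm has expected *signed* regret and violation $\tilde O(\sqrt{KTk})$ for the conditional budget as well. Yet for uniform $\nu$ and $Kk\le T$, every learner pays $\Omega(T^{2/3}(Kk)^{1/3})$ once cancellation is forbidden. If $\nu$ has an atom at zero, every learner pays $\Omega(T)$.

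**Proposition 15 (Learning the price).** For every $N\ge2$, there is a family with known losses and costs, all gaps at least $1/24$, and $|\mathcal M|\le N$, on which every learner has worst-case
$$\mathbb E[\mathrm{Reg}(T)+\mathrm{Viol}(T)]=\Omega\big(\min\{T,\sqrt{T\log N}\}\big).$$

The proof is in Appendix D.

**Corollary 16 (Minimax rate).** Fix $\nu$ on $[0,1/24]$. Consider problems with $b=\delta=1/2$, gap profile $\nu$, $|\mathcal M|\le N$, and $\log|\mathcal F_r|,\log|\mathcal F_c|\le k\log(3KT)$. For the hardest such classes, the minimax value of $\mathbb E[\mathrm{Reg}^+(T)+\mathrm{Viol}(T)]$ is
$$\min\big\{T,\ \mathcal R_\nu(T,Kk)+\sqrt{T\log N}\big\},$$
up to a factor $O(\sqrt{\log KT})$. Our algorithm attains it without knowing $\nu$.

*Proof.* Theorem 13 and Proposition 15 give the lower bound. For the upper bound, apply Corollary 11 with $\zeta=1/(3T)$, so that $U=O(k\log KT)$. For $A\ge1$, replacing $\sigma$ by $A^{1/4}\sigma$ shows that $\mathcal R_\nu(T,AB)\le\sqrt A\,\mathcal R_\nu(T,B)$. The remaining term $\sqrt{T\log(3T)}$ is absorbed because $\mathcal R_\nu(T,Kk)\ge\sqrt T$. ∎

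## 7 Conclusion

A budget conditioned on part of the context can be polynomially harder than a budget conditioned on none of it or on all of it. With a realizable price, the distribution of the Lagrangian gap determines the difficulty, and one algorithm is nearly optimal for all such distributions.

Our upper bound does not contain those of Pandit et al. (2026). It pays for every tie, whereas they can split ties using a known distribution. Theorem 13 shows that this payment is unavoidable in our model. We have shown optimality only for a constant Slater margin, and our algorithm enumerates the price class. The optimal dependence on $\delta$, an oracle-efficient price update, and several simultaneous budgets remain open.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
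- J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.
- R. Barber, E. Candès, A. Ramdas and R. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.
- A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- A. Goldenshluger and A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability*, 2009.
- M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 1963.
- H. Hu, D. Simchi-Levi and N. Azizan. Eluder-dimension-free regret for stage-wise constrained contextual bandits via offline regression. arXiv:2505.07101, 2025.
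- H. Narasimhan, A. Cotter, Y. Zhou, S. Wang and W. Guo. Approximate heavily-constrained learning with Lagrange multiplier models. *NeurIPS*, 2020.
- R. Nowak. The geometry of generalized binary search. *IEEE Transactions on Information Theory*, 2011.
- A. Pacchiano, M. Ghavamzadeh and P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.
- R. Paes Leme, C. Podimata and J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.
- K. Pandit, S. Ganguly and A. Ghosh. Cancellation-free constrained SquareCB for safe controller selection. arXiv:2611.21880, 2026.
- P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.
- D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.
- A. Slivkins, K. Sankararaman and D. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*, 2023.
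- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Proof for Section 2

*Proof of Lemma 4.* We use a standard inequality, also proved in the appendix of Pandit et al. (2026). If $Y_t\in[0,1]$ is adapted to a filtration $(\mathcal G_t)$, then with probability at least $1-\zeta$,
$$\sum_t\mathbb E[Y_t\mid\mathcal G_{t-1}]\le2\sum_tY_t+2\log(1/\zeta).$$
Apply it to $Y_t=(\hat f_g^t-f_g^*)^2(x_t,a_t)$ for each $g$, conditioning on the past, $z_t$ and $x_t$. Together with Assumption 1, this bounds both sums $\sum_t\sum_ap_t(a\mid x_t)(\hat f_g^t-f_g^*)^2(x_t,a)$ by $U$. By convexity, $\sum_te_t^2$ is at most a weighted average of these two sums. ∎

## Appendix B. Proof for Section 4

*Proof of Lemma 6.* We use
$$|\hat y_a-y_a|\le\epsilon_a,\qquad|\hat d(a,a')-d(a,a')|\le\epsilon_a+\epsilon_{a'},\qquad\sum_ap_a\epsilon_a\le e.$$

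In an accurate round, $q_a\epsilon_a^2\le e^2\le\sigma^2/(8K)$. By (1), every action then satisfies $\epsilon_a\le(\sigma+\hat\Delta_a)/2$. Since $y_{a^\circ}\le y_{\hat a}$,
$$\hat\Delta_{a^\circ}\le\epsilon_{a^\circ}+\epsilon_{\hat a}\le\sigma+\hat\Delta_{a^\circ}/2,$$
so $\hat\Delta_{a^\circ}\le2\sigma$. Moreover, for every $a$,
$$0\le y_a-y_{a^\circ}\le\hat\Delta_a-\hat\Delta_{a^\circ}+\epsilon_a+\epsilon_{a^\circ}\le\sigma+\tfrac32\hat\Delta_a.$$
The masses $q_a$ therefore contribute at most $9\sigma^2/8$ to the left side of (2). The leader's share contributes at most $\sigma^2/2$, and the rival's at most $(4\sigma)^2/2$. The total is below $10\sigma^2$.

For (3), note that $a^\circ$ is eligible to be the rival. Thus $\hat d(a^\circ,\hat a)\le\hat d(\check a,\hat a)\le4\kappa$. Also $q_{a^\circ}\ge1/(18K)$, so $\epsilon_{a^\circ}\le\sqrt{18K}\,e$. Using $K\ge2$,
$$\sum_ap_a\,d(a,a^\circ)\le\kappa+\hat d(\hat a,a^\circ)+e+\epsilon_{a^\circ}\le5\kappa+5\sqrt K\,e.$$

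For (4), the bound $p_{\hat a}\ge1/4$ gives $\epsilon_{\hat a}\le2e$ and $d(\hat a,a')\le4\sum_ap_ad(a,a')$. Hence
$$\kappa\le\sum_ap_a\,d(a,\hat a)+3e\le5\sum_ap_a\,d(a,a')+3e.\qquad∎$$

## Appendix C. Proofs for Section 5

*Proof of Lemma 7.* The weights remain a probability vector, so
$$1\ge W_{T+1}(\lambda^*)=\frac1N\prod_t\big(1+\eta s_t(c_t-b)\big).$$
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\sum_ts_t(c_t-b)\le\frac{\log N}\eta+\eta T\le2\sqrt{T\log(N/\zeta)}.$$

The sign $s_t$ is fixed before $x_t$ is drawn. Therefore
$$\mathbb E_t\big[G_t-s_t(c_t-b)\big]=s_t\big(b-V_c^{\pi_{z_t}^*}(z_t)\big).$$
If $\lambda^*(z_t)>0$, this is zero. If $\lambda^*(z_t)=0$, then either $\mu_t>0$ and $s_t=-1$, or $\mu_t=0$, $W_<=0$ and $s_t\le0$. By feasibility of $\pi_{z_t}^*$, the conditional mean is nonpositive in every case.

The variables $G_t-s_t(c_t-b)$ lie in $[-2,2]$. By Azuma–Hoeffding, their sum is at most $\sqrt{8T\log(1/\zeta)}$ with probability at least $1-\zeta$. Adding the two bounds proves the lemma. ∎

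*Proof of Lemma 8.* The case $a=a_t^*$ is trivial. Otherwise write $\lambda=\lambda^*(z_t)$, $\mu=\mu_t$, and
$$u=f_r^*(x_t,a)-f_r^*(x_t,a_t^*),\qquad v=f_c^*(x_t,a)-f_c^*(x_t,a_t^*).$$
The definition of the gap gives $h:=u+\lambda v\ge(1+\Lambda)\Delta_t$. The hypothesis gives $u+\mu v\le h/2$. Subtracting,
$$(\lambda-\mu)v\ge h/2\ge\Delta_t>0.$$
Hence $|\lambda-\mu|\ge\Delta_t$, and $s_t=\operatorname{sign}(\lambda-\mu)$ satisfies $s_tv=|v|$.

From $0<h\le2(\lambda-\mu)v$ we obtain $-\lambda v<u\le(\lambda-2\mu)v$, so $|u|\le2\Lambda|v|$. Thus
$$d(a,a_t^*)=\frac{|u|+\Lambda|v|}{1+\Lambda}\le3|v|=3s_tv.\qquad∎$$

## Appendix D. Proof for Section 6

*Proof of Proposition 15.* Let the contexts be $x\in\{1,2,3\}$, with noiseless feedback. Action $1$ has loss $0$ and cost $1$. Action $2$ has loss $x/4$ and cost $0$. Any other action has loss and cost $1$.

Take $k=\lfloor\log_2N\rfloor$ regimes, drawn uniformly and independently, and let $\varepsilon=\frac14\min\{1,\sqrt{k/T}\}$. Each regime has one of two types:

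| Type | Probabilities of $x=1,2,3$ | Price | Optimal actions at $x=1,2,3$ |
|---|---|---|---|
| A | $\frac12-\varepsilon,\ \varepsilon,\ \frac12$ | $5/8$ | $2,2,1$ |
| B | $\frac12,\ \varepsilon,\ \frac12-\varepsilon$ | $3/8$ | $2,1,1$ |

Each listed policy costs exactly $1/2$ and minimizes the Lagrangian, with normalized gap at least $1/24$. There are $2^k\le N$ price functions.

Both prices lie in $[0,1]$, so $(V_r-\mathrm{OPT})+(V_c-b)^+$ is at least the excess Lagrangian. That excess is at least $\varepsilon/8$ times the policy's probability of a wrong action at $x=2$.

Draw the types independently and uniformly. The divergence between the two context laws is $-\varepsilon\log(1-2\varepsilon)\le4\varepsilon^2$. Changing the type of one regime therefore changes the law of the history by a divergence of at most $4T\varepsilon^2/k\le1/4$, and hence by total variation at most $1/2$.

The two types require different actions at $x=2$. So in each round, the policy errs there with average probability at least $1/4$. The expected total is at least
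$$\frac{T\varepsilon}{32}=\frac{\min\{T,\sqrt{kT}\}}{128}.\qquad∎$$
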